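# Factorised Metropolis–Hastings with Any Number of Log-Concave Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorised Metropolis–Hastings accepts a move only if every factor of the target accepts it. This permits exact subsampling, but the known bounds on its spectral gap can degenerate as factors are added. We ask how large a gap survives arbitrarily many factors. For log-concave factors on $\mathbb R^d$, the worst-case answer has exact order $(d+\Delta)^{-2}$, where $\Delta$ measures how far the factors are from sharing a mode. First-order control variates make $\Delta=0$. The rate is attained by a random walk with occasional dilations, and requires neither smoothness nor a Gaussian approximation. Without dilations, the gap of first-order Scalable Metropolis–Hastings can tend to zero even in linear regression. Convexity also supplies the bounds needed for subsampling. For well-conditioned posteriors we obtain an exact sampler that evaluates $O(d^{5/2})$ likelihood terms per effective sample, whatever the number of data points, even if these terms are not differentiable.

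## 1 Introduction

A posterior based on $n$ independent observations is a product of $n$ likelihood terms and a prior, and a Metropolis–Hastings (MH) step evaluates all of them. The Scalable Metropolis–Hastings (SMH) kernel of Cornish et al. (2019) avoids this. It subtracts a Taylor expansion from each log-likelihood, lets each remainder veto the proposal independently, and simulates the vetoes by Poisson thinning. In fixed dimension, and under derivative bounds and posterior concentration, its average cost per step stays bounded and its average acceptance probability does not vanish.

Much less is known about its rate of convergence. Banterle et al. (2019) and Cornish et al. (2019, Theorem 2.1) compare factorised kernels with MH through the worst-case ratio of their acceptance probabilities. They clip the factors or fall back on MH to keep this ratio positive, but the ratio need not stay away from zero as $n$ grows. Zhang et al. (2020) give examples on which the truncated factorised kernel is arbitrarily inefficient. They and Prado et al. (2024) replace the independent vetoes with a joint minibatch test, which still requires an analytic bound for each term.

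For a single log-concave factor there is a quantitative theory. In particular, Kook and Vempala (2026) bound the gap of hit-and-run on a convex body in terms of its Poincaré constant. With the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture (Bizeul et al., 2026), this gives a gap of order at least $d^{-2}$ in isotropic position.

In this paper we show that the order $d^{-2}$ survives the vetoes of any number of log-concave factors, provided they share a mode. First-order SMH produces exactly such factors from a log-concave likelihood. More generally, we determine the worst-case gap up to a universal constant for every dimension and every amount of disagreement between the factors (Theorem 2.3). We then give a subsampling implementation whose cost per effective sample is bounded independently of $n$ (Corollaries 3.3 and 3.4).

Our starting point is that acceptance probabilities need not be bounded below everywhere. After the target is shrunk slightly towards a central point, convexity bounds the combined effect of all the vetoes in terms of their sum alone. An occasional dilation move transfers the resulting estimate back to the target.

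Notation, quoted results and all proofs are in the Supplement.

## 2 Log-Concave Factorisations

Let $\pi=Z^{-1}e^{-U}$ be a probability density on $\mathbb R^d$ with covariance $\Sigma$. A *log-concave factorisation* is a decomposition
$$U=\sum_{i=1}^m U_i,\qquad U_i:\mathbb R^d\to[0,\infty]\ \text{convex and lower semicontinuous},\qquad \inf U_i=0 .$$
The last condition is only a normalisation of the bounded factors $e^{-U_i}$. Borrowing a term from physics, we call
$$\Delta:=\inf U$$
the *frustration*. It vanishes precisely when the factors have a common mode.

### 2.1 Transition Kernel

The factorised acceptance probability is $\alpha=e^{-\lambda}$, where
$$\lambda(\theta,\theta')=\sum_{i=1}^m\lambda_i(\theta,\theta'),\qquad \lambda_i(\theta,\theta')=\big(U_i(\theta')-U_i(\theta)\big)_+ .$$
It satisfies the symmetric identity
$$\pi(\theta)\alpha(\theta,\theta')=Z^{-1}\exp\Big(-\sum_i U_i(\theta)\vee U_i(\theta')\Big).\tag{1}$$

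Choose a centre $\mu\in\mathbb R^d$, a level $B\ge d$, and a random vector $\xi$ with mean zero and covariance $\Gamma\succ0$. Put
$$t=\frac1{4B},\qquad a=1-2t .$$
We use two moves.

* The *random walk* $P_W$ proposes $\theta'=\theta+S\xi$, with $S$ uniform on $[-t,t]$. It accepts with probability $\alpha(\theta,\theta')$.
* The *dilation* $P_D$ proposes $\theta'=\mu+J(\theta-\mu)$, with $J$ uniform on $\{a,a^{-1}\}$. It accepts with probability $(1\wedge J^d)\,\alpha(\theta,\theta')$.

Both are $\pi$-reversible by (1) and a change of variables. Our kernel is
$$P_\epsilon=(1-\epsilon)P_W+\epsilon P_D,\qquad 0<\epsilon\le \tfrac12 .$$
It never falls back on the MH acceptance probability. Dilation moves are themselves well known (Liu and Sabatti, 2000; Goodman and Weare, 2010), and Ostmeyer (2024) uses radial updates to improve convergence from the tails.

### 2.2 Spectral Gap

We impose the following conditions, for some $\beta\ge1$.

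* **(A1)** $U(\mu+\xi)\le B$ almost surely.
* **(A2)** $\mathbb E[(\xi^\top\Gamma^{-1}\xi)^2]\le\beta d^2$. Moreover, $\mathbb E[(h^\top\xi)^2\xi\xi^\top]\preceq\beta\Gamma$ for every $h\in\mathbb R^d$ such that $h^\top\xi\le1$ almost surely.

Condition (A1) involves only the total potential, and (A2) involves only the proposal. Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 2.1.** *Suppose (A1) and (A2) hold, and let $\kappa$ be the largest eigenvalue of $\Gamma^{-1}\Sigma$. For every log-concave factorisation,*
$$\frac1{\mathrm{Gap}(P_\epsilon)}\le C\Big(\frac1\epsilon+\beta\,(\kappa B^2+d^2)\Big).$$

The number of factors does not appear, and one dilation in every $d^2$ steps is enough. As usual, the theorem bounds the asymptotic variance of every $f\in L^2(\pi)$ through $\mathrm{var}(f,P_\epsilon)\le 2\,\mathrm{Var}_\pi(f)/\mathrm{Gap}(P_\epsilon)$.

The proof is in Section B. The strategy of shrinking by a factor $1-O(1/d)$ and testing against vector fields comes from the analysis of hit-and-run by Kook and Vempala (2026). We also split a function into a local average and a remainder, as do Andrieu and Power (2026). The step that handles the factors is Lemma B.1, which constructs a single weight lying below (1) for all short moves and all factorisations.

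### 2.3 Choice of Proposal

Condition (A2) holds with $\beta=1$ when $\xi$ is uniform on $\{\pm v_1,\dots,\pm v_d\}$ for a basis $v_1,\dots,v_d$. It holds with $\beta=C$ whenever $\xi$ is log-concave (Lemma B.3). The Gaussian random walks used in SMH are also covered.

**Proposition 2.2.** *Suppose $\mathrm{Normal}(0,\Gamma_0)$, with $\Gamma_0\succ0$, gives probability at least $1/2$ to*
$$\{v:U(\mu+v)\vee U(\mu-v)\le B\}.$$
*Let $P_W$ instead use the proposal $\mathrm{Normal}(\theta,\Gamma_0/(8B)^2)$. Then the bound of Theorem 2.1 holds with $\beta=C$ and with $\Gamma_0$ in place of $\Gamma$.*

For example, suppose $\Delta=0$ and $\nabla^2U\preceq H$. By Markov's inequality we may take $\mu$ to be the mode, $\Gamma_0=H^{-1}$ and $B=d$.

### 2.4 Optimality

Call a $\pi$-reversible kernel $P$ *filtered* if, for some Markov kernel $Q$,
$$P(\theta,A)\le\int_A Q(\theta,d\theta')\,\alpha(\theta,\theta')\qquad\text{whenever }\theta\notin A .$$
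This includes $P_\epsilon$. It also includes factorised MH with any proposal whatsoever, provided the proposal ratio is tested as a separate factor. Some restriction of this kind is needed, since arbitrary factors of the proposal could cancel those of the target and recover MH.

**Theorem 2.3.**

1. *Every log-concave factorisation admits a choice of $(\mu,B,\xi)$, depending only on $\pi$ and $\Delta$, for which*
$$\mathrm{Gap}(P_{1/2})\ge\frac{c}{(d+\Delta)^2}.$$
2. *For every $d\ge2$ and $\Delta\ge0$ there is a log-concave factorisation with two factors and frustration $\Delta$ for which every filtered kernel satisfies*
$$\mathrm{Gap}(P)\le\frac{13}{(d+\Delta)^2}.$$

Thus, in the worst case, arbitrarily many factors cost no more than two, up to a constant.

Part 1 is an existence statement. Its increments are centred draws from the bulk of $\pi$, in the spirit of ter Braak (2006). It nevertheless has a consequence that involves no tuning. The *product slice sampler* (Edwards and Sokal, 1988; Damien et al., 1999; Roberts and Rosenthal, 1999) draws independent standard exponentials $E_i$ and moves from $\theta$ to a uniform point of
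$$\{\theta':U_i(\theta')\le U_i(\theta)+E_i\ \text{for all }i\}.$$

**Corollary 2.4.** *For every log-concave factorisation, the product slice sampler has spectral gap at least $c(d+\Delta)^{-2}$. This order is attained for every $d\ge2$ and $\Delta\ge0$.*

Log-concavity of the target alone would not suffice for Theorem 2.3.

**Proposition 2.5.** *The standard Gaussian density is a product of two bounded factors with a common mode for which every filtered kernel has gap at most $8e^{-d/16}$.*

See Section C for the proofs.

## 3 Application to Bayesian Big Data

### 3.1 Control Variates

Let $\pi\propto\exp(-\sum_iL_i)$, where the $L_i:\mathbb R^d\to\mathbb R$ are convex negative log-likelihoods, possibly with one further term for the prior. Used directly, these factors typically have frustration of order $n$.

Choose instead vectors $g_i$ with $\sum_ig_i=0$ at which the convex conjugates $L_i^*$ are finite, and put
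$$U_i(\theta)=L_i(\theta)-g_i^\top\theta+L_i^*(g_i).$$
This is a log-concave factorisation of the same posterior. Its frustration is the Fenchel duality gap of $(g_i)$ for the problem of minimising $\sum_iL_i$.

At a mode $\widehat\theta$ there are subgradients $g_i\in\partial L_i(\widehat\theta)$ that sum to zero. For these,
$$U_i(\theta)=L_i(\theta)-L_i(\widehat\theta)-g_i^\top(\theta-\widehat\theta),\qquad\Delta=0.\tag{2}$$
These are the factors of first-order SMH (SMH-1). By Theorem 2.3, any dual solution with duality gap $O(d)$ gives a guarantee of the same order.

The next result shows that the dilations matter, and that the order $d^{-2}$ arises in ordinary models.

**Proposition 3.1.** *Consider linear regression with unit Gaussian noise, a flat prior, and i.i.d. covariates $X_i\sim\mathrm{Normal}(0,I_d)$, where $d\ge2$. Use the factors (2), and let $H=\sum_iX_iX_i^\top$. The following hold almost surely.*

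1. *Run SMH-1 with a Gaussian random walk of covariance $\sigma^2I_d/n$ or $\sigma^2H^{-1}$, for fixed $\sigma$, and with truncation level $R_n\in[0,\infty]$. If $R_n\to\infty$, its gap tends to zero. If $R_n$ is bounded, its average cost per step is of order $n$.*
2. *For all sufficiently large $n$, every filtered kernel has gap at most $C/d^2$.*
3. *For all $n\ge d$, the kernel $P_\epsilon$ with $\mu=\widehat\theta$, $B=d$, $\epsilon=d^{-2}$ and Gaussian proposal covariance $H^{-1}/(8d)^2$ has gap at least $c/d^2$.*

The failure in part 1 takes place in the tails. It is therefore consistent with the average-case guarantees of Cornish et al. (2019).

### 3.2 Poisson Subsampling Implementation

Cornish et al. (2019, Section 3.1) suggest that log-concave remainders might lead to better thinning bounds. We show that they make derivative bounds unnecessary. The idea of bounding a thinning rate by a chord appears, in one dimension, in Sutton and Fearnhead (2023).

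Work in affine coordinates $x$ in which $\mu=0$. Fix a radius $\rho>0$ and an integer $k_*\ge1$, and let
$$V_k=\{\pm2^k\rho\,e_j:1\le j\le d\},\qquad 0\le k\le k_* .$$
Before the run, store the values $(U_i(z))_{i\le m}$ and their alias table for every $z$ in these sets.

Given a proposal $x'=x+\zeta$ with $\zeta\ne0$, let $k\ge0$ be the least integer with $2^k\rho\ge2(\|x\|_1\vee\|\zeta\|_1)$. If $k>k_*$, compute $\alpha$ directly. Otherwise put
$$\tau=\frac{2\|\zeta\|_1}{2^k\rho}\le1,\qquad v=x+\frac\zeta\tau .$$
Then $\|v\|_1\le2^k\rho$, so in $O(d)$ time we can write $v=\sum_{z\in V_k}c_zz$ as a convex combination. Since $x'=(1-\tau)x+\tau v$ and $U_i\ge0$, convexity gives
$$\lambda_i(x,x')\le\tau U_i(v)\le\overline\lambda_i:=\tau\sum_{z\in V_k}c_zU_i(z).\tag{3}$$

The factorised test is now carried out as follows.

1. Draw $N\sim\mathrm{Poisson}(\overline\lambda)$, where $\overline\lambda=\tau\sum_zc_zU(z)$.
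2. Repeat $N$ times. Choose $z$ with probability proportional to $c_zU(z)$, draw $i$ from the table of $z$, and veto with probability $\lambda_i/\overline\lambda_i$.
3. Pass the proposal if there was no veto.

This is Algorithm 1 of Cornish et al. (2019) with the bounds (3). The number of vetoes is $\mathrm{Poisson}(\lambda)$, so the proposal passes with probability exactly $\alpha$. Each repetition needs one factor and $O(d)$ further operations.

### 3.3 Performance

Let $\mathrm{Cost}$ denote the expected number of factors examined in one step at stationarity. Then $2\,\mathrm{Cost}/\mathrm{Gap}$ bounds the number examined per effective sample, for every square-integrable test function.

**Theorem 3.2.** *Suppose $U\le8^kG$ on $V_k$ for each $0\le k\le k_*$, and that the random walk steps have $\ell^1$-length at most $\ell\le\rho$. Let $\chi=1\vee(\mathbb E_\pi\|x\|_1/\rho)$. Then*
$$\mathrm{Cost}(P_\epsilon)\le CG\chi^3\Big(\frac\ell\rho+\frac\epsilon B\Big)+Cm\exp(-c\,2^{k_*}/\chi).$$

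The constant $G$ can be read from the tables. Combining this with Theorem 2.1 gives a non-asymptotic guarantee.

**Corollary 3.3.** *Suppose that, for some $\kappa\ge1$,*
$$U(\pm se_j)\le s^2\quad\text{for all }j\text{ and all }s\ge\sqrt d,\qquad\quad\mathbb E_\pi[xx^\top]\preceq\kappa I_d .$$
*Take $\xi$ uniform on $\{\pm\sqrt d\,e_j\}$, $B=d$, $\epsilon=1/(2\kappa d)$, $\rho=d\sqrt\kappa$ and $k_*=\lceil C+\log_2\log(em)\rceil$. Then*
$$\mathrm{Gap}(P_\epsilon)\ge\frac c{\kappa d^2},\qquad\mathrm{Cost}(P_\epsilon)\le C\sqrt{\kappa d}.$$
*Hence at most $C\kappa^{3/2}d^{5/2}$ factors are examined per effective sample.*

Both hypotheses concern the posterior as a whole. The individual factors need only be convex.

We can also give a result in the asymptotic setting of Cornish et al. (2019, Theorem 3.1). Fix $d$, take a flat prior, and let $L_i=L(\cdot\,;Y_i)$ be convex, with i.i.d. data $Y_i\sim P_0$. The model need not be well specified.

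**Corollary 3.4.** *Suppose there is a point $\theta^*$ with the following properties.*

1. *Some measurable subgradient $g(Y)\in\partial L(\theta^*;Y)$ has mean zero and finite variance.*
2. *$\mathbb E[L(\theta;Y)-L(\theta^*;Y)]=O(\|\theta-\theta^*\|^2)$ as $\theta\to\theta^*$.*
3. *The posterior is proper with probability tending to one, and both $\|\widehat\theta-\theta^*\|^2$ and $\mathbb E[\|\theta-\widehat\theta\|^2\mid Y_{1:n}]$ are $O_{P_0}(1/n)$.*

*Use the factors (2) in the coordinates $x=\sqrt n(\theta-\widehat\theta)$. Take $\xi$ uniform on $\{\pm e_j\}$, $B=d\vee\max_{j,\pm}U(\pm e_j)$, $\rho=1$ and $k_*=\lceil2\log_2\log n\rceil$. Then*
$$1/\mathrm{Gap}(P_{1/2})=O_{P_0}(1),\qquad\mathrm{Cost}(P_{1/2})=O_{P_0}(1).$$

The proofs for this section are in Section D.

## 4 Examples

For logistic regression with a flat prior, $\nabla^2U\preceq H:=\frac14\sum_iX_iX_i^\top$. Corollary 3.3 therefore applies in the coordinates $x=H^{1/2}(\theta-\widehat\theta)$ to every dataset with a proper posterior. The data enter the bound only through $\kappa$, and no relation between $n$ and $d$ is imposed.

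The derivative bounds of SMH do not exist for quantile regression, whose loss has a kink. Nor do they exist for Poisson regression with the log link, whose derivatives are unbounded. In both models the first two conditions of Corollary 3.4 hold at a minimiser of the population risk under mild assumptions. For quantile regression, square-integrable covariates and a bounded conditional response density suffice. For Poisson regression, bounded covariates and square-integrable responses suffice. The cost per effective sample is then bounded whenever the posterior concentrates as in the third condition.

These costs exclude finding the control variates and building the tables. The tables take $O(ndk_*)$ evaluations and memory, with $k_*=O(\log\log n)$. We have not optimised constants or run experiments, and we do not claim to outperform second-order methods on smooth, nearly Gaussian posteriors. Theorem 2.3 settles the worst-case order of the gap, but we leave open whether the factor $\sqrt d$ in the cost per step can be removed.

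---

# Supplementary Material

## A Guide to Notation and Quoted Results

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The Jacobian of a vector field $F$ is $DF$, and $\partial_v=v^\top\nabla$. For a convex body $K$ with $0$ in its interior, $\|z\|_K=\inf\{s>0:z\in sK\}$.

If $(X,X')$ is a stationary transition of a reversible kernel $P$, then
$$\mathcal E_P(f)=\tfrac12\mathbb E\big(f(X')-f(X)\big)^2,\qquad\mathrm{Gap}(P)=\inf_f\frac{\mathcal E_P(f)}{\mathrm{Var}_\pi(f)} .$$
We write $\mathcal E_W$ and $\mathcal E_D$ for the forms of $P_W$ and $P_D$.

We use four known facts about a log-concave probability density $\nu$ on $\mathbb R^d$.

**(F1)** (Bizeul et al., 2026, Theorem 1.1; also proved by Song and Zhang.) For locally Lipschitz $f\in L^2(\nu)$,
$$\mathrm{Var}_\nu(f)\le C\,\|\mathrm{Cov}(\nu)\|_{\mathrm{op}}\int\|\nabla f\|^2d\nu .$$
This is our only use of the KLS theorem. The earlier bound of Klartag (2023) would give all our lower bounds on gaps with a loss of a factor $\log(ed)$.

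**(F2)** (Barthe and Klartag, 2019, Proposition 10, in vector form.) Let $g$ be locally Lipschitz, with $g,\nabla g\in L^2(\nu)$ and $\int\nabla g\,d\nu=0$. Then
$$\mathrm{Var}_\nu(g)^{1/2}\le\sup_F\int\nabla g^\top F\,d\nu .$$
The supremum is over locally Lipschitz fields $F\in L^2(\nu)$ with $\int\|DF\|^2d\nu\le1$.

**(F3)** (Borell, 1974.) If $X\sim\nu$ and $q$ is a seminorm, then
$$\mathbb P\big(q(X)>s\,\mathbb Eq(X)\big)\le Ce^{-cs}.$$
In particular, $\mathbb Eq(X)^4\le C(\mathbb Eq(X))^4$.

**(F4)** (Lovász and Vempala, 2007, Lemma 5.5.) A one-dimensional marginal of $\nu$ with variance $\sigma^2$ has density at most $1/\sigma$.

## B Lower Bounds on the Spectral Gap

The kernels and the conditions (A1) and (A2) are affine equivariant, so we take $\mu=0$ and $\Gamma=I_d$. Then $\Sigma\preceq\kappa I_d$.

Let $K$ be the closed convex hull of the support of $\xi$. By (A1), $K$ lies in the compact convex set $\{U\le B\}$. Since $\xi$ is centred and nondegenerate, $0$ is in the interior of $K$. Note also that $a^d\ge1-d/(2B)\ge1/2$.

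### B.1 A Common Weight for All Factorisations

Define
$$w(y)=\sup\{\pi(x):y\in ax+tK\},$$
$$r(y)=\sup_x\sqrt{\pi(x)}\,\Big(1-\Big\|\frac{y-ax}t\Big\|_K\Big)_+,\qquad p=r^2 .$$
Both suprema are partial suprema of jointly log-concave functions. Hence $w$, $r$ and $p$ are log-concave.

**Lemma B.1.**

1. *If $y_1,y_2\in y+tK$, then $\pi(y_1)\alpha(y_1,y_2)\ge e^{-1}w(y)$.*
2. *We have $p\le w\le e\pi$, and $p(ax)\ge\pi(x)$ for all $x$.*
3. *The function $p$ is Lipschitz. For almost every $y$ there is a vector $h(y)$, with $h(y)^\top v\le1$ for all $v\in K$, such that*
$$\nabla p(y)=-\frac2t\sqrt{p(y)w(y)}\;h(y).$$

*Proof.* For part 1, take any $x$ with $y=ax+tz$ for some $z\in K$, and write $y_j=y+tz_j$ with $z_j\in K$. Since $a+2t=1$, the point $y_j$ is a convex combination of $x$, $z$ and $z_j$. Each $U_i$ is convex and nonnegative, so
$$U_i(y_1)\vee U_i(y_2)\le U_i(x)+t\big(U_i(z)+U_i(z_1)+U_i(z_2)\big).$$
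The right-hand side is linear in $U_i$, and its sum over $i$ is at most $U(x)+3tB\le U(x)+1$. Apply (1) and take the supremum over $x$.

For part 2, taking $y_1=y_2=y$ in part 1 gives $w\le e\pi$. The other two inequalities are immediate from the definitions.

For part 3, note that $\pi$ is bounded. Thus $r$ is a bounded supremum of uniformly Lipschitz functions, and both $r$ and $p$ are Lipschitz.

Only points $x$ with $y\in ax+tK$ contribute to $r(y)$, and these satisfy $\pi(x)\le w(y)$. Subadditivity of $\|\cdot\|_K$ therefore gives
$$r(y+\eta v)\ge r(y)-\frac\eta t\sqrt{w(y)}\qquad(v\in K,\ \eta>0).$$
Wherever $r$ is differentiable, it follows that $-t\,\nabla r(y)^\top v\le\sqrt{w(y)}$ for all $v\in K$.

If $w(y)>0$, put $h(y)=-t\nabla r(y)/\sqrt{w(y)}$. Otherwise $r(y)=0$, and we put $h(y)=0$. The claim follows from $\nabla p=2r\nabla r$. ∎

By part 2, $Z_p:=\int p$ lies in $[a^d,e]\subseteq[1/2,e]$. The log-concave probability density $\nu=p/Z_p$ thus satisfies $\nu\le2e\pi$, and so $\mathrm{Cov}(\nu)\preceq2e\kappa I_d$. By (F1),
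$$\mathrm{Var}_\nu(g)\le C\kappa\int\|\nabla g\|^2d\nu\tag{4}$$
for all locally Lipschitz $g\in L^2(\nu)$.

### B.2 A Poincaré Inequality for Finite Steps

For $f\in C_c^\infty(\mathbb R^d)$, define
$$\omega(f)^2=\frac1t\int_0^t\mathbb E\int\big(f(y+s\xi)-f(y)\big)^2w(y)\,dy\,ds .$$

**Lemma B.2.** $\mathrm{Var}_\nu(f)\le C\beta(\kappa B^2+d^2)\,\omega(f)^2$.

*Proof.* For $v\in K$, let
$$f_v(y)=\int_0^t\frac{2(t-s)}{t^2}f(y+sv)\,ds,\qquad M_v(y)=\frac1t\int_0^t|f(y+sv)-f(y)|\,ds .$$
Then $f_v\in C_c^\infty$. Integration by parts in $s$ gives
$$\partial_vf_v(y)=\frac2{t^2}\int_0^t\big(f(y+sv)-f(y)\big)\,ds .$$
Consequently
$$|f-f_v|\le2M_v,\qquad|\partial_vf_v|\le\frac2tM_v,\qquad\mathbb E\int M_\xi^2\,w\le\omega(f)^2.\tag{5}$$

Let $F$ be a locally Lipschitz vector field with $F,DF\in L^2(\nu)$. Since $\mathbb E\xi\xi^\top=I_d$, we have $\nabla f^\top F=\mathbb E[(\partial_\xi f)(\xi^\top F)]$. Write $f=f_\xi+(f-f_\xi)$ and integrate the second part by parts in $y$. This is legitimate because $f-f_\xi\in C_c^\infty$ and $pF$ is locally Lipschitz. We obtain
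$$\int\nabla f^\top F\,p=\mathbb E\int(\partial_\xi f_\xi)(\xi^\top F)\,p-\mathbb E\int(f-f_\xi)\Big[(\xi^\top DF\,\xi)\,p+(\xi^\top F)\,\partial_\xi p\Big].$$
By (5), Lemma B.1 and the inequality $p\le\sqrt{pw}$, the absolute value of this expression is at most
$$2\,\mathbb E\int M_\xi\sqrt w\,\Big[\frac{|\xi^\top F|}t+|\xi^\top DF\,\xi|+\frac2t|\xi^\top F|\,|h^\top\xi|\Big]\sqrt p .$$

The vector $h(y)$ does not depend on $\xi$. Hence, for almost every $y$, isotropy of $\xi$ and (A2) give
$$\mathbb E(\xi^\top F)^2=\|F\|^2,\qquad\mathbb E(\xi^\top DF\,\xi)^2\le\beta d^2\|DF\|^2,\qquad\mathbb E\big[(\xi^\top F)^2(h^\top\xi)^2\big]\le\beta\|F\|^2 .$$
Applying Cauchy–Schwarz and using $Z_p\ge1/2$, we conclude that
$$\Big|\int\nabla f^\top F\,d\nu\Big|\le C\sqrt\beta\,\omega(f)\Big(B\|F\|_{L^2(\nu)}+d\,\|DF\|_{L^2(\nu)}\Big).\tag{6}$$

Let $b=\int\nabla f\,d\nu$. Taking $F\equiv b$ in (6) gives $\|b\|\le C\sqrt\beta B\,\omega(f)$. Therefore
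$$\mathrm{Var}_\nu(b^\top y)\le C\beta\kappa B^2\omega(f)^2 .$$

It remains to treat $g(y)=f(y)-b^\top y$, to which (F2) applies. For a field $F$ as in (F2), let $F_0=F-\int F\,d\nu$. Then
$$\int\nabla g^\top F\,d\nu=\int\nabla f^\top F_0\,d\nu .$$
Applying (4) to each component shows that $\|F_0\|_{L^2(\nu)}\le C\sqrt\kappa$. So (6) and (F2) give
$$\mathrm{Var}_\nu(g)\le C\beta(\kappa B^2+d^2)\,\omega(f)^2 .$$
The two variance bounds together prove the lemma. ∎

### B.3 Proof of Theorem 2.1

Variances and Dirichlet forms are continuous on $L^2(\pi)$, so it suffices to consider $f\in C_c^\infty$. Let $X\sim\pi$.

For the random walk, keep only the steps with $S>0$ and apply part 1 of Lemma B.1. This gives
$$\omega(f)^2\le4e\,\mathcal E_W(f).\tag{7}$$

For the dilation, convexity gives $U_i(ax)-U_i(x)\le2tU_i(0)$. Hence $\lambda(x,ax)\le2tB=1/2$. By reversibility, contractions and expansions contribute equally to the Dirichlet form, so
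$$\mathcal E_D(f)=\frac{a^d}2\,\mathbb E\Big[\alpha(X,aX)\big(f(aX)-f(X)\big)^2\Big]\ge\frac17\,\mathbb E\big(f(aX)-f(X)\big)^2 .$$

Put $\bar f=\int f\,d\nu$. Since $\pi(x)\le p(ax)$,
$$\mathbb E\big(f(aX)-\bar f\big)^2\le a^{-d}Z_p\,\mathrm{Var}_\nu(f)\le2e\,\mathrm{Var}_\nu(f).$$

Combining these estimates with Lemma B.2 yields
$$\begin{aligned}\mathrm{Var}_\pi(f)&\le2\,\mathbb E\big(f(X)-f(aX)\big)^2+2\,\mathbb E\big(f(aX)-\bar f\big)^2\\&\le14\,\mathcal E_D(f)+C\beta(\kappa B^2+d^2)\,\mathcal E_W(f).\end{aligned}$$
The theorem follows because $\mathcal E_{P_\epsilon}=(1-\epsilon)\mathcal E_W+\epsilon\,\mathcal E_D$ and $\epsilon\le1/2$. ∎

### B.4 Log-Concave and Gaussian Increments

**Lemma B.3.**

1. *A centred, nondegenerate log-concave $\xi$ satisfies (A2) with $\beta=C$.*
2. *If a log-concave density with covariance $\Gamma_0$ is conditioned on an event of probability at least $1/2$, the resulting covariance is at least $\Gamma_0/48$.*

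*Proof.* For part 1, take $\Gamma=I_d$. By (F3), $\mathbb E\|\xi\|^4\le Cd^2$. If $h^\top\xi\le1$ almost surely, then
$$\mathbb E|h^\top\xi|=2\,\mathbb E(h^\top\xi)_+\le2 .$$
Cauchy–Schwarz and (F3) now give $\mathbb E[(h^\top\xi)^2(u^\top\xi)^2]\le C\|u\|^2$ for every $u$.

For part 2, consider a marginal with variance $\sigma^2$. By (F4), its density after conditioning is at most $2/\sigma$. Among densities with this bound, variance is minimised by the uniform density on an interval of length $\sigma/2$. That density has variance $\sigma^2/48$. ∎

*Proof of Proposition 2.2.* Let $\xi$ have the law $\mathrm{Normal}(0,\Gamma_0)$ conditioned on the symmetric convex set in the statement. By Lemma B.3, it satisfies (A1) and (A2) with $\beta=C$, and $\Gamma\succeq\Gamma_0/48$. The proof of Theorem 2.1 uses $P_W$ only through (7), so it is enough to prove that inequality with a different constant.

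Let $\xi'$ be an independent copy of $\xi$. For $0\le s\le t$, put
$$y'=y+\tfrac12s\,\xi+\tfrac12\sqrt{t^2-s^2}\,\xi' .$$
The points $y$, $y+s\xi$ and $y'$ all lie in $y+tK$. The increments $y'-y$ and $y'-(y+s\xi)$ do not depend on $y$. Each has a law bounded by four times $\mathrm{Normal}(0,t^2\Gamma_0/4)$, which is the law of the proposed increment.

Now use
$$\big(f(y+s\xi)-f(y)\big)^2\le2\big(f(y')-f(y)\big)^2+2\big(f(y')-f(y+s\xi)\big)^2 .$$
Multiply by $w(y)$, apply part 1 of Lemma B.1 to each pair of points, and integrate. In the second term, translate the variable of integration by $s\xi$. This gives $\omega(f)^2\le32e\,\mathcal E_W(f)$. ∎

## C Optimality

For a vector-valued function, $\mathrm{Var}_\pi$ denotes the sum of the variances of its components.

**Lemma C.1.** *Suppose $F\in L^2(\pi;\mathbb R^k)$ is nonconstant and satisfies*
$$\|F(x)-F(y)\|\le\sum_i|U_i(x)-U_i(y)|$$
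*whenever $\pi(x)\pi(y)>0$. Then every filtered kernel has $\mathrm{Gap}(P)\le8e^{-2}/\mathrm{Var}_\pi(F)$.*

*Proof.* The sum in the hypothesis equals $\lambda(x,y)+\lambda(y,x)$. For a stationary transition $(X,X')$, reversibility gives
$$\mathrm{Gap}(P)\,\mathrm{Var}_\pi(F)\le\tfrac12\,\mathbb E\|F(X')-F(X)\|^2\le2\,\mathbb E\lambda(X,X')^2 .$$
Since $P$ is filtered, $\mathbb E\lambda(X,X')^2\le\sup_{s\ge0}s^2e^{-s}=4e^{-2}$. ∎

*Proof of Theorem 2.3.* For part 1, we first recall the standard bound $\mathbb E_\pi U\le d+\Delta$. Let $U(v)<\infty$ and $0<s<1$. A change of variables, convexity and Jensen's inequality give
$$Z=(1-s)^d\int e^{-U((1-s)x+sv)}dx\ge(1-s)^de^{-sU(v)}\,Z\,e^{s\,\mathbb E_\pi U}.$$
Take logarithms, divide by $s$, let $s\to0$, and minimise over $v$.

Put $B=2(d+\Delta)$. By Markov's inequality, $\pi(U\le B)\ge1/2$. Let $V$ have the log-concave law $\pi(\,\cdot\mid U\le B)$, and set $\mu=\mathbb EV$ and $\xi=V-\mu$. Then (A1) holds, and Lemma B.3 gives $\beta\le C$ and $\kappa\le48$. Theorem 2.1 proves the claim. These choices depend only on $U=\Delta+\log(\sup\pi/\pi)$, and hence only on $\pi$ and $\Delta$.

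For part 2, consider the convex set
$$\{x:\ x_d\ge\Delta,\ \ 0\le x_j\le x_d\ \text{for all }j<d\}.$$
On this set let $U_1(x)=x_1$ and $U_2(x)=x_d-x_1$, and let both be infinite elsewhere. Each has infimum zero, while $U=x_d$ has infimum $\Delta$.

Under $\pi$, the coordinate $x_d$ has the $\mathrm{Gamma}(d,1)$ law conditioned on $x_d\ge\Delta$. Hence
$$\mathbb Ex_d\ge d\vee\Delta\ge(d+\Delta)/2 .$$
Given $x_d$, the function $F=U_1-U_2$ is uniform on $[-x_d,x_d]$. Therefore
$$\mathrm{Var}_\pi(F)=\tfrac13\,\mathbb Ex_d^2\ge(d+\Delta)^2/12 .$$
Lemma C.1 gives the result, since $96e^{-2}<13$. ∎

*Proof of Corollary 2.4.* Let $X\sim\pi$ and $u_i=U_i(X)+E_i$. Given $u$, the point $X$ is uniform on the slice
$$A_u=\{y:U_i(y)\le u_i\text{ for all }i\}.$$
The product slice sampler therefore has Dirichlet form $\mathbb E\,\mathrm{Var}(f(X)\mid u)$.

Given $X$, a point $y$ belongs to $A_u$ with probability $\alpha(X,y)$. We can thus realise a step $X\to X'$ of $P_{1/2}$ by replacing the factorised test with the test $y\in A_u$, keeping the Jacobian test for dilations. Given $u$, this step preserves the uniform law on $A_u$. Hence
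$$\mathcal E_{P_{1/2}}(f)=\tfrac12\,\mathbb E\big(f(X')-f(X)\big)^2\le2\,\mathbb E\,\mathrm{Var}(f(X)\mid u),$$
and the lower bound follows from Theorem 2.3.

For sharpness, use the example above. A slice step satisfies $U_1(X')\le U_1(X)+E_1$. By reversibility, the Dirichlet form of $U_1$ is
$$\mathbb E\big(U_1(X')-U_1(X)\big)_+^2\le\mathbb EE_1^2=2 .$$
On the other hand, $\mathrm{Var}_\pi(U_1)\ge\mathbb Ex_d^2/12\ge(d+\Delta)^2/48$. ∎

*Proof of Proposition 2.5.* Let $U(x)=\|x\|^2/2$ and $A=\{x_1>0\}$, and put $U_1=U\mathbb I_A$ and $U_2=U\mathbb I_{A^c}$. Both are minimised at the origin.

A move from $x\in A$ to $y\notin A$ has $\lambda(x,y)=U(y)$. For a filtered kernel at stationarity, such a move therefore has probability at most
$$e^{-d/4}+\pi(U<d/4)\le2e^{-d/16},$$
by the chi-squared Chernoff bound. The test function $\mathbb I_A$ has variance $1/4$, which gives the result. ∎

## D Performance

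### D.1 Linear Regression

*Proof of Proposition 3.1.* In the coordinates $x=\sqrt n(\theta-\widehat\theta)$ we have $U_i(x)=(X_i^\top x)^2/(2n)$. The posterior is $\pi_n=\mathrm{Normal}(0,nH^{-1})$, and $H/n\to I_d$ almost surely.

Consider the convex functions of a symmetric matrix $M$ given by
$$\frac1{2n}\sum_i(X_i^\top MX_i)_+\qquad\text{and}\qquad\frac1{2n}\sum_i|X_i^\top MX_i| .$$
Almost surely they converge to their expectations on a countable dense set, and hence locally uniformly. In particular, locally uniformly in $(x,\zeta)$,
$$\lambda(x,x+\zeta)\to\lambda_\infty(x,x+\zeta):=\tfrac12\,\mathbb E\big(2(X_1^\top x)(X_1^\top\zeta)+(X_1^\top\zeta)^2\big)_+ .$$

*Part 1.* Truncated SMH-1 uses the MH acceptance probability when
$$(\|x\|_1^2+\|x'\|_1^2)\,\psi_n\ge R_n,\qquad\psi_n=\frac1{2n}\sum_i\|X_i\|_\infty^2 ,$$
and uses $\alpha$ otherwise. Here $\psi_n$ converges to a positive finite limit. If $R_n$ is bounded, the full-data test therefore occurs with probability bounded away from zero, and the cost is of order $n$.

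Suppose instead that $R_n\to\infty$. For either proposal, the increment converges in total variation to $\zeta\sim\mathrm{Normal}(0,\sigma^2I_d)$. Let $A_s$ be the unit ball centred at $se_1$, with $s>1$, so that $\pi_n(A_s)\le1/2$. Using its indicator as a test function and applying dominated convergence gives
$$\limsup_n\mathrm{Gap}\le2\sup_{x\in A_s}\mathbb E\,e^{-\lambda_\infty(x,x+\zeta)} .$$
Now
$$\lambda_\infty(x,x+\zeta)\ge s\,\mathbb E\big((X_1^\top x/s)(X_1^\top\zeta)\big)_+ ,$$
where the expectation is over $X_1$. As $s\to\infty$, this tends to infinity uniformly on $A_s$ whenever $\zeta$ is not parallel to $e_1$. Since $d\ge2$, that holds for almost every $\zeta$. A second application of dominated convergence shows that the gap tends to zero.

*Part 2.* Moments of a Gaussian quadratic form are comparable, so
$$\mathbb E|X_1^\top MX_1|\ge c\,\big(\mathbb E(X_1^\top MX_1)^2\big)^{1/2}\ge c\,\|M\| .$$
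By uniform convergence on $\{\|M\|=1\}$, there is a universal $c'>0$ such that $F(x)=c'xx^\top$ satisfies the hypothesis of Lemma C.1 for all large $n$. Moreover $\mathrm{Var}_{\pi_n}(xx^\top)\to d(d+1)$, which proves the bound.

*Part 3.* In the original coordinates, apply Proposition 2.2 with $\Gamma_0=H^{-1}=\Sigma$, so that $\kappa=1$. ∎

### D.2 Cost of Subsampling

*Proof of Theorem 3.2.* Let $u=\|x\|_1/\rho$. A random walk step has $\|\zeta\|_1\le\ell\le\rho$. A dilation has
$$\|\zeta\|_1\le(a^{-1}-1)\|x\|_1\le\rho u/B .$$
In both cases $\|x\|_1\vee\|\zeta\|_1\le\rho(1\vee u)$. Minimality of $k$ then gives $2^k\le4(1\vee u)$.

If $k\le k_*$, the expected number of factors examined is at most
$$\overline\lambda\le\tau\,8^kG=2\cdot4^kG\,\frac{\|\zeta\|_1}\rho\le32\,G\,(1\vee u)^2\,\frac{\|\zeta\|_1}\rho .$$
By (F3), $\pi(u>s\chi)\le Ce^{-cs}$, and hence $\mathbb E_\pi(1\vee u)^3\le C\chi^3$. Averaging over the two kinds of move gives the first term of the bound.

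If $k>k_*\ge1$, then $u>2^{k_*-1}$. This has probability at most $C\exp(-c\,2^{k_*}/\chi)$ and costs $m$ factors, which gives the second term. ∎

*Proof of Corollary 3.3.* Here $\Gamma=I_d$, $\Sigma\preceq\kappa I_d$ and $\beta=1$, and (A1) holds with $B=d$. Theorem 2.1 gives the bound on the gap.

Since $\mathbb E_\pi\|x\|_1\le d\sqrt\kappa=\rho$, Theorem 3.2 applies with
$$\chi=1,\qquad G=\kappa d^2,\qquad\ell=\frac1{4\sqrt d}.$$
Its first term is at most $C(\sqrt{\kappa d}+1)$. Its second term is at most $1$ when the constant in $k_*$ is large enough. ∎

*Proof of Corollary 3.4.* Define the nonnegative convex function
$$D_n(z)=\sum_{i=1}^n\Big[L_i\Big(\theta^*+\frac z{\sqrt n}\Big)-L_i(\theta^*)-\frac{g(Y_i)^\top z}{\sqrt n}\Big].$$
By the first two conditions, there are constants $\Lambda,\eta>0$ such that $\mathbb ED_n(z)\le\Lambda\|z\|^2$ whenever $\|z\|\le\eta\sqrt n$. Hence
$$T_n=\sum_{k\ge0:\ 2^k\le\eta\sqrt n}8^{-k}\sum_{j,\pm}D_n(\pm2^ke_j)$$
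has expectation at most $4d\Lambda$, and so $T_n=O_{P_0}(1)$.

A convex function on an $\ell^1$-ball is maximised at a vertex. For large $n$ it follows that
$$D_n(z)\le8\,T_n\,(1\vee\|z\|_1)^3\qquad\text{whenever }\|z\|_1\le\eta\sqrt n/2 .\tag{8}$$

Put $z_n=\sqrt n(\widehat\theta-\theta^*)$ and $S_n=n^{-1/2}\sum_ig(Y_i)$. Both are $O_{P_0}(1)$. The sum of the factors (2) is
$$U(x)=D_n(z_n+x)-D_n(z_n)+S_n^\top x\le D_n(z_n+x)+\|S_n\|\,\|x\| .$$
Since $2^{k_*}\le2\log^2n$, with probability tending to one (8) applies at $z_n+x$ for every table point $x$. The hypothesis of Theorem 3.2 therefore holds with $G=O_{P_0}(1)$ and $\ell=t\le1$. It also follows that $B\le d\vee G=O_{P_0}(1)$.

By the third condition, both $\chi$ and $\kappa=d\,\|\Sigma\|_{\mathrm{op}}$ are $O_{P_0}(1)$, where $\Sigma$ is the posterior covariance of $x$. Theorem 2.1 with $\beta=1$ now gives $1/\mathrm{Gap}(P_{1/2})=O_{P_0}(1)$.

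Finally, the first term in Theorem 3.2 is $O_{P_0}(1)$. The second is at most $Cn\exp(-c\log^2n/\chi)$, which tends to zero in probability. ∎
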